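# On the utility of differentially-private mechanisms when near misses count

Claude

*Autonomous unpublished manuscript*

## Abstract

The answers to a statistical query form a graph, in which two answers are adjacent if they arise from neighboring databases. Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi proved that, when this graph is distance-regular or vertex-transitive, noise that decays exponentially with the distance maximizes the probability of reporting the exact answer. We ask which symmetries keep this mechanism optimal when nearly correct answers are also rewarded.

Our main result is that reflection symmetry does so in a strong sense. On the Cayley graph of any finite Coxeter group, under the uniform prior or in the worst case, the mechanism is optimal for all monotone, group-invariant gain functions at once. In particular, for rankings under Kendall adjacency, the Mallows mechanism is exactly optimal for every quality measure that ignores the names of the items and never penalizes the correction of a misordered consecutive pair. The proof rests on a new correlation inequality between the left and right weak orders. Distance-regularity suffices for gains that decrease with the distance, but vertex-transitivity does not: the expected error of the mechanism can be exponential in the optimal error, and it is never worse than exponential.

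**Keywords:** Differential privacy, gain functions, optimal mechanisms, Coxeter groups, correlation inequalities.

## 1 Introduction

A differentially-private mechanism must randomize its answers, and the best way of doing so usually depends on how the analyst values them. A curator who serves many analysts would like one mechanism that is best for all of them. For counting queries such a mechanism exists [11, 12]. For most other queries it does not: once the graph of answers contains a cycle, no mechanism is optimal for all priors and loss functions [6].

Symmetry gives a partial way out. Alvim et al. [2] consider the mechanism $\mathcal H$ that, on true answer $y$, reports $z$ with probability proportional to $e^{-\epsilon d(y,z)}$. They prove that it is optimal for the uniform prior whenever the graph is distance-regular or vertex-transitive. Their analyst is rewarded only for the exact answer, and they leave other gain functions to future work.

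**Exact answers vs. near misses.** To report the exact answer often, the noise should fall off from it as fast as privacy permits, which is what $\mathcal H$ does. When near misses count, there is a competing strategy. One can raise the weight of some nearly correct answers, at the price of raising the weight of the worse answers that lie behind them. Whether this pays depends on how the shortest paths of the graph branch and merge. The two symmetries of [2], interchangeable there, need not control this in the same way.

**Contributions.** We study three questions.

1. Is there a symmetry that makes $\mathcal H$ optimal for every reasonable gain function, including those not determined by the distance?
2. For gains that are determined by the distance, do distance-regularity and vertex-transitivity both suffice?
3. When $\mathcal H$ is not optimal, how much can it lose?

Our answers are as follows.

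- We reduce the optimality of $\mathcal H$ to a correlation inequality (Proposition 7), and prove that inequality for all finite Coxeter groups (Theorem 9).
- We deduce that on Coxeter graphs $\mathcal H$ is optimal for every monotone invariant gain. It is the only optimal mechanism whenever the exact answer is strictly best (Theorem 12). For rankings this covers the Kendall and Spearman distances, discounted cumulative gain, precision, and all their tail probabilities.
- We observe that distance-regularity suffices for distance-based gains (Proposition 11). In contrast, we give 4-regular vertex-transitive graphs on which the error of $\mathcal H$ is exponential in the optimal error (Theorem 16).
- We prove that on every vertex-transitive graph, if the optimal error is $t$, the error of $\mathcal H$ is at most $t(1+e^{\epsilon t})$. Running $\mathcal H$ with parameter $(1+\eta)\epsilon$ reduces it to at most $(1+1/\eta)t$ (Theorem 17).

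Section 2 collects background and Section 3 sets up the model. Section 4 develops the correlation inequality. Sections 5 and 6 contain the positive and the negative results, and Sections 7 and 8 discuss related work and conclude. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Differential privacy on a graph

Throughout, $(\mathcal Y,\sim)$ is a finite connected graph with $n\ge2$ vertices and distance $d$. We fix $\epsilon>0$ and write $\alpha=e^{-\epsilon}$.

**Definition 1.** A *channel* is a row-stochastic matrix $M$ with rows indexed by $\mathcal Y$. It is *$\epsilon$-differentially private* if $M_{y',z}\ge\alpha M_{y,z}$ for all $y\sim y'$ and all $z$. A probability distribution $f$ on $\mathcal Y$ is *smooth* if $f(y')\ge\alpha f(y)$ for all $y\sim y'$.

If $\mathcal Y$ is the answer graph of a query, the private channels correspond to the private oblivious mechanisms [2, Proposition 27]. If the vertices are the secrets themselves, they are all the private mechanisms.

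### 2.2 Graph symmetries

The graph is *vertex-transitive* if its automorphisms act transitively on $\mathcal Y$. It is *distance-regular* if there are numbers $b_j,c_j$ such that, whenever $d(y,z)=j$, the vertex $y$ has $b_j$ neighbors at distance $j+1$ from $z$ and $c_j$ neighbors at distance $j-1$.

All our graphs have at least one of these properties. The number $n_j$ of vertices at distance $j$ from a given vertex then does not depend on that vertex [2, Proposition 5], and

$$\mathcal H_{y,z}=\frac{\alpha^{d(y,z)}}{N},\qquad N=\sum_j n_j\alpha^j, \tag{1}$$

is an $\epsilon$-differentially private channel. It is an instance of the exponential mechanism [18]. We write $\mathcal H^\epsilon$ and $N_\epsilon$ when the parameter varies. The matrix is symmetric, so each column $\mu_z(y)=\mathcal H_{y,z}$ is a probability distribution.

### 2.3 Coxeter graphs

A finite *Coxeter system* $(W,S)$ is a finite group $W$ generated by reflections of a Euclidean space, together with the set $S$ of reflections in the walls of one chamber. The *length* $\ell(w)$ is the least number of factors from $S$ whose product is $w$.

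**Definition 2.** The *Coxeter graph* of $(W,S)$ has vertex set $W$ and edges $w\sim ws$ for $s\in S$.

Its distance is $d(y,z)=\ell(z^{-1}y)$, and $W$ acts transitively on it by left multiplication. Hypercubes and even cycles are Coxeter graphs, and so are Cartesian products of Coxeter graphs. We need three standard facts.

**Proposition 3** ([1, 5]). *Let $w\in W$ and $s,t\in S$.*

*(a) $\ell(ws)=\ell(w)\pm1$ and $\ell(tw)=\ell(w)\pm1$.*

*(b) (Folding condition.) If $\ell(tw)=\ell(ws)=\ell(w)+1$, then $\ell(tws)=\ell(w)+2$ or $tw=ws$.*

*(c) The Coxeter graph embeds isometrically in a hypercube.*

Our main example is the symmetric group $S_k$ with the adjacent transpositions. A vertex is a ranking of $k$ items, an edge swaps two consecutive entries, and left multiplication renames the items. The distance is the *Kendall distance*, the number of pairs that two rankings order differently. Equivalently, a ranking is a database whose entries are its $\binom k2$ pairwise comparisons, with the usual adjacency of databases. Here $\mathcal H$ samples from the Mallows distribution [17] centered at the true ranking, and we call it the *Mallows mechanism*.

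## 3 A model of utility with near misses

A *gain function* assigns a reward $g(y,z)\in\mathbb R$ to reporting $z\in\mathcal Y$ when the truth is $y$. As in [2], the prior is uniform. The *utility* of a channel with outputs in $\mathcal Y$ is

$$\mathcal U(M)=\frac1n\sum_{y,z}M_{y,z}\,g(y,z).$$

A channel is *optimal for $g$* if it maximizes $\mathcal U$ among the $\epsilon$-differentially private channels with outputs in $\mathcal Y$. Other output sets give no advantage, since a private channel followed by the analyst's remapping into $\mathcal Y$ is again private.

**Definition 4.** A gain function $g$ is

- *monotone* if $g(y,z')\le g(y,z)$ whenever $z\sim z'$ and $d(y,z')=d(y,z)+1$;
- *radial* if $g(y,z)=\varphi(d(y,z))$ for a non-increasing $\varphi$;
- *neutral* if $g(\sigma y,\sigma z)=g(y,z)$ for all $\sigma$ in a given transitive group $\Gamma$ of automorphisms. On a Coxeter graph we always take $\Gamma=W$.

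On a vertex-transitive graph, radial gains are monotone and neutral. The converse is far from true. For instance, a monotone neutral gain may care much more about the top of a ranking than about the bottom.

**Remark 5.** If $g$ is radial or neutral, all rows of $\mathcal H$ have the same expected gain. The worst row of any channel is no better than its average row. So if $\mathcal H$ is optimal for $g$, it also maximizes the worst-case utility $\min_y\sum_zM_{y,z}g(y,z)$, which involves no prior.

The optimization can be carried out one column at a time.

**Lemma 6.** *(i) Every $\epsilon$-differentially private channel with outputs in $\mathcal Y$ can be written $M_{y,z}=n\,p_zf_z(y)$, where $p$ is a probability distribution and each $f_z$ is smooth. Then $\mathcal U(M)=\sum_zp_z\,\mathbb E_{f_z}g(\cdot,z)$.*

*(ii) If $g$ is neutral, then for every smooth $f$ and every vertex $o$ there is an $\epsilon$-differentially private channel with utility $\mathbb E_f\,g(\cdot,o)$.*

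Call $h:\mathcal Y\to\mathbb R$ *$z$-increasing* if $h(y')\ge h(y)$ whenever $y\sim y'$ and $d(y',z)=d(y,z)+1$. These functions describe the directions in which privacy allows the column $\mu_z$ to be deformed.

**Proposition 7.** *Let $g$ be radial or neutral. Then $\mathcal H$ is optimal for $g$ provided that*

$$\operatorname{Cov}_{\mu_z}\big(g(\cdot,z),h\big)\le0\quad\text{for every $z$ and every $z$-increasing $h$.} \tag{2}$$

*If $g$ is neutral, this condition is also necessary.*

Monotonicity of $g$ concerns moves of the reported answer, whereas $h$ is constrained under moves of the true answer. So (2) compares functions that are monotone for two different orders.

## 4 Relating the left and right weak orders

### 4.1 Assumptions and notation

In this section $(W,S)$ is a finite Coxeter system and $\alpha$ is any positive number. Expectations refer to the distribution $\mu(w)\propto\alpha^{\ell(w)}$.

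A function $\psi$ on $W$ is *left-decreasing* if $\psi(tw)\le\psi(w)$ whenever $t\in S$ and $\ell(tw)>\ell(w)$. A function $h$ is *right-increasing* if $h(ws)\ge h(w)$ whenever $s\in S$ and $\ell(ws)>\ell(w)$. These are the monotonicity notions of the left and right weak orders, $\le_L$ and $\le_R$.

Neither order satisfies a correlation inequality by itself. Under the uniform distribution on $S_k$, two up-sets of the same weak order can each have measure $1/2$ and be almost disjoint [16]. We show that using one order for each function restores the inequality.

### 4.2 The pooling transformation

Fix $s\in S$ and split $W$ into pairs $\{w,ws\}$ with $\ell(ws)=\ell(w)+1$. On each pair put $a=\psi(w)$ and $b=\psi(ws)$, and define

$$(P_s\psi)(w)=\min\Big\{a,\frac{a+\alpha b}{1+\alpha}\Big\},\qquad (P_s\psi)(ws)=\max\Big\{b,\frac{a+\alpha b}{1+\alpha}\Big\}. \tag{3}$$

If $a>b$, both values are replaced by their $\mu$-average. Otherwise the pair is left alone. Averaging only some of the pairs makes $P_s$ nonlinear, and it is what gives the sign in (iii) below.

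**Lemma 8.** *Let $\psi$ be left-decreasing and $s\in S$. Then:*

*(i) $P_s\psi$ is left-decreasing;*

*(ii) $\mathbb E[P_s\psi]=\mathbb E[\psi]$, and $P_s\psi$ takes its values in $[\min\psi,\max\psi]$;*

*(iii) $\mathbb E[h\,P_s\psi]\ge\mathbb E[h\psi]$ for every right-increasing $h$; and*

*(iv) $\mathbb E[\ell\,P_s\psi]>\mathbb E[\ell\psi]$, unless $a\le b$ on every pair.*

### 4.3 The correlation inequality

Pooling pushes $\psi$ towards being right-increasing while keeping it left-decreasing. Only constants have both properties, and this yields the inequality.

**Theorem 9.** *In every finite Coxeter group and for every $\alpha>0$, if $\psi$ is left-decreasing and $h$ is right-increasing, then*

$$\mathbb E[\psi h]\le\mathbb E[\psi]\,\mathbb E[h].$$

**Remark 10.** Three known inequalities are special cases.

- For $W=\mathbb Z_2^k$ the two orders coincide, and we obtain Harris's inequality for independent, identically distributed bits [14].
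- A function that is monotone for the Bruhat order is monotone for both weak orders. For $W=S_k$ we therefore obtain the inequality of Johnson, Leader and Long for Mallows measures [16].
- Take $\alpha=1$ and the indicators of $\{x:x\le_Lw\}$ and $\{x:x\ge_Rw\}$. These sets meet only in $w$, so the product of their sizes is at least $|W|$. This is Sidorenko's inequality for linear extensions [21], in the Coxeter form of Gaetz and Gao [9, 10].

## 5 Application to optimal mechanisms

### 5.1 Distance-regular graphs

For radial gains, condition (2) follows by averaging over spheres. The edge count involved is the one behind [2, Lemma 8].

**Proposition 11.** *On a distance-regular graph, $\mathcal H$ is optimal for every radial gain function and every $\epsilon>0$.*

### 5.2 Coxeter graphs

Coxeter graphs are usually not distance-regular, and the gains of interest on them are not radial. Theorem 9 overcomes both obstacles and gives our main result.

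**Theorem 12.** *On the Coxeter graph of any finite Coxeter system, and for every $\epsilon>0$, the channel $\mathcal H$ is optimal for every monotone neutral gain function $g$. The optimal utility, both for the uniform prior and in the worst case, is*

$$\frac{\sum_{w\in W}e^{-\epsilon\ell(w)}\,g(w,\mathrm{id})}{\sum_{w\in W}e^{-\epsilon\ell(w)}}. \tag{4}$$

*If moreover $g(y,y)>g(y,z)$ for all $z\ne y$, then $\mathcal H$ is the only optimal channel with outputs in $W$.*

The gain may equally be that of an adversary. Then (4) is the largest posterior $g$-vulnerability [3] that an $\epsilon$-differentially private channel can have under the uniform prior.

### 5.3 Rankings

Let $r_i$ be the true rank of the item reported in position $i$. A gain is neutral when it depends only on $(r_1,\dots,r_k)$. It is monotone when exchanging consecutive entries $r_i>r_{i+1}$ never lowers it. The following gains have both properties:

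- minus the Kendall distance, also when each misordered pair carries a nonnegative weight depending on its two true ranks;
- $-\sum_i|r_i-i|^p$ for $p\ge1$, which includes both Spearman distances;
- $\sum_iA(i)B(r_i)$ for non-increasing $A$ and $B$, which includes discounted cumulative gain, precision at a cutoff, and the reciprocal rank of the best item.

**Corollary 13.** *Let the true ranking of $k$ items be uniformly distributed. For every monotone neutral $g$ and every threshold $\theta$, the Mallows mechanism maximizes $\Pr[g\ge\theta]$ among all $\epsilon$-differentially private mechanisms. The least expected Kendall distance that any such mechanism can achieve is*

$$\frac{k}{e^\epsilon-1}-\sum_{j=1}^k\frac{j}{e^{j\epsilon}-1}.$$

**Example 14.** Let $k=6$ and $\epsilon=\ln2$. The Mallows mechanism misorders about $3.38$ of the $15$ pairs on average, and it puts the best item first with probability $32/63$. No private mechanism improves either figure, even if it is designed for that figure alone.

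For comparison, the query "which item is first?" has a clique as its answer graph. Its optimal oblivious mechanism is right with probability only $2/7$ [2, Theorem 29].

## 6 Application to vertex-transitive graphs

### 6.1 Failure of optimality

Suppose that, in a vertex-transitive graph, a vertex $y_0$ at distance $j$ from $z$ has no neighbor farther from $z$, although $j$ is less than the diameter. The indicator of $y_0$ is then $z$-increasing. It is positively correlated with the radial gain that rewards all answers within distance $j$. By Proposition 7, $\mathcal H$ is not optimal for that gain.

**Example 15.** Consider the query that ranks four individuals by salary. Changing one salary can move that individual to any position, so the answer graph is vertex-transitive but is not the Kendall graph. The distance between two rankings is $4$ minus the length of their longest common subsequence. The only ranking at distance $3$ from $1234$ is $4321$, and $3412$ is at distance $2$ from both. Hence $\mathcal H$ is not optimal for the gain that rewards distance at most $2$.

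The loss can be very large, even for the most basic radial gain. Define the *error* of a channel as $\operatorname{err}(M)=\frac1n\sum_{y,z}M_{y,z}\,d(y,z)$, and let $\operatorname{opt}_\epsilon$ be its minimum over the $\epsilon$-differentially private channels.

The *wrapped butterfly* $B_m$ has vertices $(a,p)$, where the *position* $p$ is a vertex of the cycle $\mathbb Z_m$ and $a$ assigns a bit to each edge of the cycle. A step moves $p$ across one edge and may flip the bit on that edge. The graph is 4-regular. It is vertex-transitive under rotations and additions of fixed bit patterns.

**Theorem 16.** *Let $\epsilon=\ln2$ and $m=2^k$ with $k\ge6$. On $B_m$,*

$$\operatorname{opt}_\epsilon\le25k+2\qquad\text{and}\qquad\operatorname{err}(\mathcal H)\ge\frac{2^k}{52}.$$

*The lower bound persists if $\mathcal H$ is followed by any remapping.*

The better mechanism completely randomizes the $10k$ bits nearest to the true position. This sacrifice makes distant answers much less likely.

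### 6.2 The bound on the loss

An exponential gap is the worst possible, and a modest increase in the privacy parameter removes it.

**Theorem 17.** *On any vertex-transitive graph, let $t=\operatorname{opt}_\epsilon$. Then:*

*(i) $\operatorname{err}(\mathcal H^\epsilon)\le t\,(1+e^{\epsilon t})$; and*

*(ii) $\operatorname{err}(\mathcal H^{(1+\eta)\epsilon})\le(1+1/\eta)\,t$ for every $\eta>0$.*

## 7 Related work

Alvim et al. [2] provide the setting and the optimality of $\mathcal H$ for the identity gain. The averaging arguments in Lemma 6(ii) and Proposition 11 are adapted from their work. ElSalamouny, Chatzikokolakis and Palamidessi [7] extended their result to a region of priors, still for the identity gain.

Ghosh, Roughgarden and Sundararajan [11] proved that the geometric mechanism is optimal for counting queries, for all priors and monotone losses. Gupte and Sundararajan [12] proved the minimax counterpart. Brenner and Nissim [6] showed that optimality for all priors fails on graphs with cycles, and Fernandes et al. [8] studied universal optimality on general metric spaces. Theorem 12 avoids the impossibility result by requiring symmetry of the prior and of the gain. It imposes no other condition except monotonicity.

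On Hamming graphs $\mathcal H$ is randomized response, and Proposition 11 is essentially known there. See Holohan, Leith and Mason [15] for the expected distance, and Steinke, Nasr and Jagielski [22] for tail probabilities with binary entries. Theorem 17 is in the spirit of the packing arguments of Hardt and Talwar [13].

Mallows-type noise has been used for privacy by Meehan et al. [19] and by Xu, Sun and Cheng [24], under adjacency relations different from ours. We are not aware of an earlier proof that the Mallows mechanism is exactly optimal for a ranking loss other than the identity loss.

The closest correlation inequality is that of Johnson, Leader and Long [16]. It covers more measures on $S_k$ than ours, but it takes both functions to be monotone for one order, stronger than the weak order. It does not yield (2), because privacy only makes $h$ right-increasing. Gaetz and Gao extended Sidorenko's inequality to type $B$ [9] and recently to the remaining types [10]. That inequality concerns two intervals with a common endpoint under the uniform measure, and we claim no novelty for it. Theorem 9 allows arbitrary monotone functions and every $\alpha$.

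The operation (3) is the step of pooling adjacent violators from isotonic regression [4]. Preservation of monotonicity under local averaging underlies the censoring inequality of Peres and Winkler [20]. White [23] proved weak-order monotonicity for random walks on Coxeter groups. Our argument pools on one side of the group in order to preserve monotonicity on the other.

## 8 Conclusion

Once near misses are rewarded, symmetries of the answer graph that were equally good for exact answers behave differently. Reflection symmetry makes one mechanism optimal for all monotone neutral gains, and distance-regularity does so for radial gains. Vertex-transitivity alone allows an exponential loss, and no more.

We have not found a structural description of all the vertex-transitive graphs that satisfy (2). We have also not determined the best constant in the exponent of Theorem 17(i), or whether an exponential gap occurs for every $\epsilon$.

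## A Proofs

### A.1 The model (Section 3)

**Proof of Lemma 6.** (i) Let $np_z$ be the sum of column $z$, and let $f_z$ be that column normalized. It is smooth because $M$ is private. For a zero column take $f_z=\mu_z$. The formula for $\mathcal U(M)$ follows by substitution.

(ii) Define

$$M_{y,z}=\frac n{|\Gamma|}\sum_{\sigma\in\Gamma:\ \sigma o=z}f(\sigma^{-1}y).$$

As $\sigma$ ranges over $\Gamma$, the vertex $\sigma^{-1}y$ takes each value $|\Gamma|/n$ times, so the rows sum to $1$. Each column is a nonnegative combination of smooth distributions, so $M$ is private. By neutrality,

$$\mathcal U(M)=\frac1{|\Gamma|}\sum_\sigma\sum_yf(\sigma^{-1}y)\,g(y,\sigma o)=\sum_yf(y)\,g(y,o).\qquad\square$$

**Proof of Proposition 7.** Since $g$ is radial or neutral, $\mathbb E_{\mu_z}g(\cdot,z)$ does not depend on $z$, and hence equals $\mathcal U(\mathcal H)$. For any probability distribution $f$, the ratio $f/\mu_z$ has $\mu_z$-mean $1$. Therefore

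$$\mathbb E_f\,g(\cdot,z)=\mathcal U(\mathcal H)+\operatorname{Cov}_{\mu_z}\big(g(\cdot,z),\,f/\mu_z\big). \tag{5}$$

Let $f$ be smooth. If $y\sim y'$ and $d(y',z)=d(y,z)+1$, then $\mu_z(y')=\alpha\mu_z(y)$ and $f(y')\ge\alpha f(y)$. So $f/\mu_z$ is $z$-increasing. Under (2), equation (5) and Lemma 6(i) give $\mathcal U(M)\le\mathcal U(\mathcal H)$ for every private $M$.

Conversely, let $g$ be neutral and suppose that (2) fails for some $z$ and $h$. Subtracting a constant, assume $\mathbb E_{\mu_z}h=0$. For small $\delta>0$, the function $f=(1+\delta h)\mu_z$ is a positive probability distribution.

To check that $f$ is smooth, consider $y\sim y'$. If $d(y',z)=d(y,z)+1$, then $f(y')/f(y)\ge\alpha$ because $h$ is $z$-increasing. Otherwise the ratio tends to $1$ or $1/\alpha$ as $\delta\to0$, so it exceeds $\alpha$ for small $\delta$.

By (5), $\mathbb E_f\,g(\cdot,z)>\mathcal U(\mathcal H)$. Lemma 6(ii) now gives a private channel better than $\mathcal H$. $\square$

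### A.2 The left and right weak orders (Section 4)

**Proof of Lemma 8.** (i) Let $x\in W$ and $t\in S$ satisfy $\ell(tx)=\ell(x)+1$. We must show that $(P_s\psi)(tx)\le(P_s\psi)(x)$.

Suppose first that $tx=xs$. Then $\{x,tx\}$ is one of the pairs, and $a\ge b$ on it because $\psi$ is left-decreasing. So $P_s\psi$ takes the same value at $x$ and at $tx$.

Suppose now that $tx\ne xs$, and let $w$ be the shorter of $x$ and $xs$. We claim that

$$\ell(tw)=\ell(w)+1\qquad\text{and}\qquad\ell(tws)=\ell(w)+2.$$

If $x=w$, the first equality is the hypothesis and the second follows from Proposition 3(b). If $x=ws$, the second is the hypothesis and the first follows from Proposition 3(a).

Hence $\{tw,tws\}$ is a pair whose shorter element is $tw$. Since $\psi$ is left-decreasing,

$$\psi(tw)\le\psi(w)\qquad\text{and}\qquad\psi(tws)\le\psi(ws).$$

Both expressions in (3) are non-decreasing in $a$ and in $b$. So these two inequalities also hold for $P_s\psi$, and one of them is the required inequality.

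(ii) Since $\mu(ws)=\alpha\mu(w)$, on each pair the function is either unchanged or replaced by its conditional mean.

(iii) and (iv). Pairs with $a\le b$ contribute nothing to $\mathbb E[h\,P_s\psi]-\mathbb E[h\psi]$. A pair with $a>b$ contributes

$$\mu(w)\,\frac{\alpha(a-b)}{1+\alpha}\,\big(h(ws)-h(w)\big).$$

This is nonnegative when $h$ is right-increasing, and positive when $h=\ell$. $\square$

**Proof of Theorem 9.** Let $K$ be the set of left-decreasing functions $\chi:W\to[\min\psi,\max\psi]$ such that

$$\mathbb E[\chi]=\mathbb E[\psi]\qquad\text{and}\qquad\mathbb E[h\chi]\ge\mathbb E[h\psi].$$

The set $K$ is compact and contains $\psi$. By Lemma 8(i)–(iii), every $P_s$ maps $K$ into itself.

Choose $\chi\in K$ maximizing $\mathbb E[\ell\chi]$. By Lemma 8(iv), applied to every $s\in S$, the function $\chi$ is right-increasing.

Take any $w\in W$ and a shortest word for it. Following the prefixes of the word gives $\chi(w)\ge\chi(\mathrm{id})$, because $\chi$ is right-increasing. Following its suffixes gives $\chi(w)\le\chi(\mathrm{id})$, because $\chi$ is left-decreasing. Thus $\chi$ is constant, with value $\mathbb E[\psi]$, and

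$$\mathbb E[h\psi]\le\mathbb E[h\chi]=\mathbb E[\psi]\,\mathbb E[h].\qquad\square$$

### A.3 Optimal mechanisms (Section 5)

**Proof of Proposition 11.** Let $h$ be $z$-increasing, and let $\bar h(j)$ be its average over the sphere of radius $j$ around $z$. Consider the edges joining the spheres of radii $j$ and $j+1$. Each inner vertex lies on $b_j$ of them and each outer vertex on $c_{j+1}$. Averaging $h(y)\le h(y')$ over these edges therefore gives $\bar h(j)\le\bar h(j+1)$.

Let $D,D'$ be independent copies of $d(y,z)$ with $y$ drawn from $\mu_z$. Since $\mu_z$ is uniform on each sphere,

$$\operatorname{Cov}_{\mu_z}\big(g(\cdot,z),h\big)=\tfrac12\,\mathbb E\big[(\varphi(D)-\varphi(D'))(\bar h(D)-\bar h(D'))\big]\le0.$$

Proposition 7 completes the proof. $\square$

**Proof of Theorem 12.** Put $\psi(w)=g(w,\mathrm{id})$. By neutrality, $g(y,z)=\psi(z^{-1}y)$.

Let $t\in S$ and $\ell(tw)>\ell(w)$. Then $t\sim\mathrm{id}$ and $d(w,t)=d(w,\mathrm{id})+1$, so monotonicity gives $\psi(tw)=g(w,t)\le\psi(w)$. Thus $\psi$ is left-decreasing.

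The $\mathrm{id}$-increasing functions are exactly the right-increasing ones, and $\mu_{\mathrm{id}}=\mu$. So Theorem 9 proves (2) for $z=\mathrm{id}$, and left multiplication transfers it to every $z$. By Proposition 7, $\mathcal H$ is optimal. Its utility is $\mathbb E[\psi]$, which is (4). Remark 5 gives the worst-case statement.

For uniqueness, let $\kappa=\psi(\mathrm{id})-\max_{w\ne\mathrm{id}}\psi(w)$, which is positive by hypothesis. The function $\psi-\kappa\mathbf 1_{\mathrm{id}}$ is still left-decreasing. If $f$ is smooth and $h=f/\mu$, Theorem 9 gives

$$\operatorname{Cov}_\mu(\psi,h)\le\kappa\operatorname{Cov}_\mu(\mathbf 1_{\mathrm{id}},h)=\kappa\,\mu(\mathrm{id})\,\big(h(\mathrm{id})-1\big).$$

The function $h$ has mean $1$ and attains its minimum at $\mathrm{id}$. So the right-hand side is negative unless $f=\mu$. By symmetry the same holds at every $z$. By (5) and Lemma 6(i), an optimal channel must therefore have the form $M_{y,z}=np_z\mathcal H_{y,z}$.

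The rows of $M$ sum to $1$, so $\mathcal H(np)=\mathbf 1=\mathcal H\mathbf 1$. By Proposition 3(c), $N\mathcal H$ is a principal submatrix of a Kronecker power of the positive definite matrix $\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}$. Hence $\mathcal H$ is invertible, $np=\mathbf 1$, and $M=\mathcal H$. $\square$

**Proof of Corollary 13.** The indicator of $g\ge\theta$ is monotone and neutral, and so is $-d$. Theorem 12 applies to both. The generating function of permutations by inversions gives

$$N_\epsilon=\prod_{j=1}^k\frac{1-e^{-j\epsilon}}{1-e^{-\epsilon}}.$$

The expected distance under $\mathcal H$ is $-\frac{d}{d\epsilon}\ln N_\epsilon$, which is the stated expression. $\square$

### A.4 Vertex-transitive graphs (Section 6)

**Proof of Theorem 16.** Let $o$ be the vertex with position $0$ and all bits zero. The diameter of $B_m$ is at most $3m/2$: one can go around the cycle setting every bit, and then walk to the desired position. Write $\|p\|$ for the distance from $p$ to $0$ on the cycle.

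*The error of $\mathcal H$.* We first bound $N$. For each vertex fix a shortest path from $o$, and lift its sequence of positions to a walk on $\mathbb Z$ from $0$ to some $j$ with $|j|\le3m/2$. The range of the walk extends the interval between $0$ and $j$ by $l\ge0$ steps on the left and $r\ge0$ steps on the right.

Such a walk has length at least $|j|+2l+2r$ and crosses at most $|j|+l+r$ distinct edges. So at most $2^{|j|+l+r}$ vertices have a given triple $(j,l,r)$. Therefore

$$N\le\sum_{|j|\le3m/2}\ \sum_{l,r\ge0}2^{-l-r}=4(3m+1)\le13m.$$

For every position $p$, at least $2^{\|p\|}$ vertices with that position lie at distance $\|p\|$ from $o$. So $\mu_o$ gives every position probability at least $1/N$, and by symmetry so does every $\mu_z$.

The posterior distribution of the true answer, given the output $z$, is $\mu_z$. For any guess $y'$, with position $p'$,

$$\sum_y\mu_z(y)\,d(y,y')\ge\frac1N\sum_{p\in\mathbb Z_m}\|p-p'\|=\frac{m^2}{4N}\ge\frac m{52}.$$

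This proves the lower bound, with or without remapping.

*A better channel.* Let $\lambda=5k$, so that $2\lambda<m$. Call the $2\lambda$ edges between positions $-\lambda$ and $\lambda$ the *window*. Let $F$ be the set of vertices with position $0$ whose bits vanish outside the window. Every vertex of $F$ is within distance $4\lambda$ of $o$.

Let $f(y)$ be proportional to $2^{-d(y,F)}$. This distribution is smooth, and its normalizing constant is at least $|F|$.

We count the vertices at distance $j>\lambda$ from $F$. A path of length $j$ starting in $F$ crosses only window edges in its first $\lambda$ steps, so it crosses at most $j-\lambda$ other edges. Its endpoint is determined by:

- the arc of the cycle formed by the crossed edges (at most $m^2$ choices);
- the final position ($m$ choices);
- the bits in the window ($|F|$ choices);
- the bits on the crossed edges outside the window (at most $2^{j-\lambda}$ choices).

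These vertices therefore have total $f$-probability at most $m^32^{-\lambda}=m^{-2}$. Consequently,

$$\mathbb E_f\,d(\cdot,o)\le4\lambda+\mathbb E_f\,d(\cdot,F)\le5\lambda+m^{-2}\sum_{j=1}^{3m/2}j\le25k+2.$$

Lemma 6(ii), with $g=-d$, turns $f$ into a private channel with this error. $\square$

**Proof of Theorem 17.** Apply Lemma 6(i) to a channel of error $t$. It gives a vertex $z$ and a smooth $f$ with $\mathbb E_fD\le t$, where $D(y)=d(y,z)$. Smoothness along a shortest path gives

$$f(x)\ge\alpha^{d(x,y)}f(y)=N_\epsilon\,f(y)\,\mathcal H^\epsilon_{y,x}\qquad\text{for all }x,y. \tag{6}$$

(i) Let $E=\operatorname{err}(\mathcal H^\epsilon)$, which is the expected distance in every row of $\mathcal H^\epsilon$. Multiply (6) by $D(x)$ and sum over $x$. Since $D(x)\ge0$ and $D(x)\ge d(x,y)-D(y)$, we obtain

$$t\ge N_\epsilon\,f(y)\,\big(E-D(y)\big)_+\qquad\text{for every }y,$$

where $(u)_+=\max\{u,0\}$. Averaging these inequalities with the weights $\mu_z(y)=\alpha^{D(y)}/N_\epsilon$ gives

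$$t\ge\mathbb E_f\big[\alpha^D(E-D)_+\big].$$

The function $u\mapsto\alpha^u(E-u)_+$ is a product of nonnegative, non-increasing convex functions, so it is non-increasing and convex. Jensen's inequality gives $t\ge\alpha^t(E-t)_+$. Hence $E\le t+te^{\epsilon t}$.

(ii) Put $\epsilon'=(1+\eta)\epsilon$. Summing (6) over $x$ shows that $N_\epsilon f(y)\le1$ for every $y$. With Jensen's inequality,

$$N_{\epsilon'}=\sum_ye^{-\epsilon'D(y)}\ge N_\epsilon\,\mathbb E_f\big[e^{-\epsilon'D}\big]\ge N_\epsilon\,e^{-\epsilon't}.$$

A second application of Jensen's inequality gives

$$\frac{N_\epsilon}{N_{\epsilon'}}=\sum_y\mathcal H^{\epsilon'}_{z,y}\,e^{\eta\epsilon D(y)}\ge\exp\big(\eta\epsilon\operatorname{err}(\mathcal H^{\epsilon'})\big).$$

Together these yield $\eta\epsilon\operatorname{err}(\mathcal H^{\epsilon'})\le\epsilon't$, that is, $\operatorname{err}(\mathcal H^{\epsilon'})\le(1+1/\eta)\,t$. $\square$
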